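# BESSEL RANDOM VARIABLES FROM A RATIO OF UNIFORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Devroye's theorem that the Bessel distribution can be sampled exactly, in expected time bounded uniformly over all parameters $\nu>-1$ and $a>0$, without evaluating Bessel functions or their ratios. As in the original, uniform variates, elementary operations on real numbers and the gamma function have unit cost. The generator draws two uniform variates per iteration and needs fewer than 16 iterations on average. The proof uses only the ratio of consecutive probabilities.

**Keywords and phrases.** Bessel distribution. Random variate generation. Ratio-of-uniforms method. Expected time analysis.

**2020 Mathematics Subject Classification:** Primary 65C10. Secondary 60E15.

## Introduction

For $\nu>-1$ and $a>0$, the Bessel $(\nu,a)$ distribution of Yuan and Kalbfleisch (2000) has probabilities

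$$p_n=\frac{(a/2)^{2n+\nu}}{I_\nu(a)\,n!\,\Gamma(n+\nu+1)}\ ,\qquad n=0,1,2,\ldots,$$

where the normalizing constant $I_\nu(a)$ is the modified Bessel function of the first kind. Devroye (2002) showed that this law has an exact generator with uniformly bounded expected time that evaluates neither $I_\nu$ nor $I_{\nu+1}/I_\nu$. His proof starts from a universal envelope for discrete log-concave laws (Devroye, 1987), which involves the modal probability and hence $I_\nu(a)$. He bounds the modal probability above and below in terms of a second moment, expresses that moment through Bessel ratios, and removes the ratios with inequalities of Amos (1974) and Yuan and Kalbfleisch (2000).

Makarov and Glew (2010) use the same envelope, and DeSalvo (2026) refers to Devroye for exact samplers. Further exact schemes were proposed by Iliopoulos and Karlis (2003), whose full text we have not consulted. The universal generators of Hörmann (1994) and Leydold (2001) also apply, but they need the normalizing constant or an estimate of it.

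This note proves Devroye's theorem without the log-concave envelope, without moments, and without any property of Bessel functions. The point is that, whatever $\nu$ is, the distribution has width of order $\sqrt{m+1}$, where $m$ is the mode. One sees this by stepping away from the mode one integer at a time. The sampling device is the ratio-of-uniforms method of Kinderman and Monahan (1977), in the discrete form that Stadlober (1990) and Ahrens and Dieter (1991) used for the Poisson law. The formula for the mode is due to Yuan and Kalbfleisch (2000). What we add is the choice of scale and the short estimates that justify it. The proof relies on none of the cited results.

## Main properties

Put $b=a^2/4$ and $h(x)=x(x+\nu)$. For $n\ge1$ we have $h(n)>0$ and

$$\frac{p_n}{p_{n-1}}=\frac{b}{h(n)}\ . \tag{1}$$

Define

$$\lambda=\frac{\sqrt{a^2+\nu^2}-\nu}{2}\ ,\qquad m=\lfloor\lambda\rfloor\ ,\qquad s=\sqrt{m+1}\ .$$

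The quadratic $h(x)-b$ has one negative root and the positive root $\lambda$. Since $0\le m\le\lambda<m+1$,

$$h(m)\le b<h(m+1)\ . \tag{2}$$

We work with the weights

$$w_n=\frac{p_n}{p_m}=b^{\,n-m}\,\frac{m!\,\Gamma(m+\nu+1)}{n!\,\Gamma(n+\nu+1)}\ ,\qquad n\ge0\ ,$$

in which $I_\nu(a)$ has cancelled. For $n<0$ we set $w_n=0$.

**LEMMA 1.** *For integers $n\ge1$ and $0\le i\le n$,*

$$1-\frac{2(n-i)}{n}\ \le\ \frac{h(i)}{h(n)}\ \le\ \frac in\ .$$

**PROOF.** The case $i=n$ is trivial. Otherwise $0\le i\le n-1<n+\nu$, so the last factor in the identity

$$1-\frac{h(i)}{h(n)}=\frac{n-i}{n}\left(1+\frac{i}{n+\nu}\right)$$

lies between 1 and 2. $\square$

The upper bound in Lemma 1 will make the generator exact, and the lower bound will make it fast.

**LEMMA 2.** *For all $n\ge0$, we have $w_n\le1$ and $\left(|n-m|+\frac12\right)\sqrt{w_n}\le2s$.*

**PROOF.** The $j$-th step away from $m$, in either direction, multiplies the weight by at most $(m+1)/(m+j)$. Indeed, (1), (2) and Lemma 1 give

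$$\frac{w_{m+j}}{w_{m+j-1}}\le\frac{h(m+1)}{h(m+j)}\le\frac{m+1}{m+j}\ ,\qquad j\ge1\ ,$$

$$\frac{w_{m-j}}{w_{m-j+1}}\le\frac{h(m+1-j)}{h(m)}\le\frac{m+1-j}{m}\le\frac{m+1}{m+j}\ ,\qquad 1\le j\le m\ .$$

(The last inequality adds $j$ to the numerator and denominator of a fraction that is at most 1.) With $k=|n-m|$, it follows that

$$\frac1{w_n}\ \ge\ \prod_{j=1}^k\left(1+\frac{j-1}{s^2}\right)\ \ge\ 1+\frac{k(k-1)}{2s^2}\ .$$

Hence $w_n\le1$. Since $s\ge1$, we also get

$$\frac{4s^2}{w_n}\ \ge\ 4+2k(k-1)=\left(k+\tfrac12\right)^2+\left(k-\tfrac32\right)^2+\tfrac32\ \ge\ \left(k+\tfrac12\right)^2 .\qquad\square$$

**LEMMA 3.** *We have $s\,p_m<2$.*

**PROOF.** For $j\ge1$, (1), (2) and Lemma 1 give

$$\frac{w_{m+j}}{w_{m+j-1}}\ge\frac{h(m)}{h(m+j)}\ge1-\frac{2j}{m+j}\ge 1-\frac{2j}{s^2}\ .$$

The weights are at most 1, so $w_{m+j-1}-w_{m+j}\le2j/s^2$. Summing over $1\le j\le k$ yields $w_{m+k}\ge1-k(k+1)/s^2$. With $t=\lfloor s\rfloor$, this is at least $1-k/t$ for $0\le k\le t-1$. Therefore

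$$\frac1{p_m}=\sum_{n\ge0}w_n\ \ge\ \sum_{k=0}^{t-1}\left(1-\frac kt\right)=\frac{t+1}{2}>\frac s2\ .\qquad\square$$

## Random variate generation

We use the cost model of Devroye (2002). Uniform variates, real arithmetic, comparisons, and the floor, square root, exponential, logarithm and gamma functions each take unit time. Thus $m$, $s$ and any one weight $w_n$ can be computed in constant time.

```
m ← ⌊(√(a²+ν²) − ν)/2⌋,  s ← √(m+1)
repeat
    draw U uniform on (0,1] and, independently, V uniform on [−2s,2s]
    X ← m + ⌊V/U + 1/2⌋
until U² ≤ w_X
return X
```

**THEOREM.** *For every $\nu>-1$ and $a>0$, the algorithm returns a Bessel $(\nu,a)$ random variate, and its expected number of iterations is $8sp_m<16$. It evaluates no Bessel function or Bessel ratio. In the model above, its expected time, set-up included, is bounded by an absolute constant.*

**PROOF.** The point $(U,V)$ is uniform on the rectangle $(0,1]\times[-2s,2s]$, which has area $4s$. Negative values of $X$ are never accepted. An iteration accepts the value $n\ge0$ exactly when $(U,V)$ lies in the triangle

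$$\left\{(u,v):\ 0<u\le\sqrt{w_n}\ ,\ \ \left(n-m-\tfrac12\right)u\le v<\left(n-m+\tfrac12\right)u\right\}.$$

This triangle has area $w_n/2$, and by Lemma 2 it lies inside the rectangle. So each iteration accepts $n$ with probability

$$\frac{w_n}{8s}=\frac{p_n}{8sp_m}\ .$$

The iterations are independent, and each halts with probability $1/(8sp_m)$. Hence the output equals $n$ with probability $p_n$, and the number of iterations is geometric with mean $8sp_m$. By Lemma 3, this mean is below 16. $\square$

## Comparison with Devroye's algorithms

Devroye (2002) gives three rejection algorithms that cover all parameters. The first takes $4+p_m\le5$ iterations on average, which is better than our bound, but it evaluates $I_\nu(a)$. The second evaluates Bessel ratios. The third avoids both, and its expected number of iterations is

$$p_m+4p_m\max\left(3,\sqrt{648\,Q}\right),\qquad Q=\lambda+\left(1+\frac{\lambda(1+B-A)}{\nu+1+B}\right)^2,$$

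where $A=\sqrt{a^2+\nu^2}$ and $B=\sqrt{a^2+(\nu+1)^2}$. (The June 2001 manuscript has $Q$ where $\sqrt Q$ is evidently intended. That reading only increases the count.) Since $|B-A|\le1$, we have $Q\ge\lambda+1\ge s^2$, so the count exceeds $101\,sp_m$. For every $\nu>-1$ and $a>0$, this is more than twelve times the count in our theorem.

Devroye's applications to the von Mises distribution, the randomized gamma distribution and the squared Bessel bridge use the Bessel generator only as a subroutine, so the present algorithm can be substituted in each.

## Generator for the Poisson distribution

The Poisson law with mean $b>0$ satisfies (1), (2) and Lemma 1 with $h(x)=x$ and $m=\lfloor b\rfloor$. The later proofs used nothing else about the distribution. With this $m$, and with $w_n=b^{\,n-m}m!/n!$ for $n\ge0$, the same loop therefore generates Poisson variates exactly, again in fewer than 16 iterations on average. It is then an untuned version of the generators of Stadlober (1990) and Ahrens and Dieter (1991).

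## References

J. H. Ahrens and U. Dieter, "A convenient sampling method with bounded computation times for Poisson distributions," in: *The Frontiers of Statistical Computation, Simulation and Modeling*, pp. 137–149, American Sciences Press, Columbus, OH, 1991.

D. E. Amos, "Computation of modified Bessel functions and their ratios," *Mathematics of Computation*, vol. 28, pp. 239–251, 1974.

S. DeSalvo, "Two moments suffice for Bessel approximation: conditioned differences, contingency tables, and probabilistic divide-and-conquer," arXiv:2611.00263, 2026.

L. Devroye, "A simple generator for discrete log-concave distributions," *Computing*, vol. 39, pp. 87–91, 1987.

L. Devroye, "Simulating Bessel random variables," *Statistics and Probability Letters*, vol. 57, pp. 249–257, 2002. Our comparisons refer to the manuscript of June 13, 2001.

W. Hörmann, "A universal generator for discrete log-concave distributions," *Computing*, vol. 52, pp. 89–96, 1994.

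G. Iliopoulos and D. Karlis, "Simulation from the Bessel distribution with applications," *Journal of Statistical Computation and Simulation*, vol. 73, pp. 491–506, 2003.

A. J. Kinderman and J. F. Monahan, "Computer generation of random variables using the ratio of uniform deviates," *ACM Transactions on Mathematical Software*, vol. 3, pp. 257–260, 1977.

J. Leydold, "A simple universal generator for continuous and discrete univariate T-concave distributions," *ACM Transactions on Mathematical Software*, vol. 27, pp. 66–82, 2001.

R. N. Makarov and D. Glew, "Exact simulation of Bessel diffusions," *Monte Carlo Methods and Applications*, vol. 16, pp. 283–306, 2010. arXiv:0910.4177.

E. Stadlober, "The ratio of uniforms approach for generating discrete random variates," *Journal of Computational and Applied Mathematics*, vol. 31, pp. 181–189, 1990.

L. Yuan and J. D. Kalbfleisch, "On the Bessel distribution and related problems," *Annals of the Institute of Statistical Mathematics*, vol. 52, pp. 438–447, 2000.
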